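# On Choosing Nearly Optimally between Experimenting and Thinking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivest and Sloan (1993) asked how a scientist should divide her effort between running experiments and working out what her theories predict. They studied greedy rules under three assumptions: costs are uniform, experiments are noiseless, and every uncomputed prediction is believed to be a fair coin. For finite lists of theories and experiments, we give a greedy strategy that is provably close to optimal without any of the three.

Costs may be arbitrary positive numbers, and results may have arbitrary conditionally independent noise. The scientist's beliefs may be any explicitly given mixture of $n$ scenarios, each of which fixes the true theory and makes the predictions independent. Announcing a wrong theory costs $L$. Let OPT be the least expected loss of any adaptive strategy.

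- Our strategy plans with polynomially many real arithmetic operations, and its expected loss is $O(\log(nL/\mathrm{OPT}))\cdot\mathrm{OPT}$.
- When $L/\mathrm{OPT}$ is polynomial in $n$, the factor is $O(\log n)$. No polynomial-time strategy achieves $o(\log n)$ there unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

A result tells a scientist little until she knows what her theories said about it, and finding that out may cost as much as the experiment. Rivest and Sloan (1993) captured this by placing subjective probabilities on uncomputed predictions and charging for both kinds of step. They proposed several greedy strategies. Under their assumptions, they argued that these refute an initial segment of the theories within a constant factor of the best cost. They left noisy results and general costs open, and they warned that the beliefs they assumed could be far from the truth.

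We treat the problem of identifying the true theory with general costs, noise and beliefs. Three difficulties separate it from earlier work.

**(1) Thinking and experimenting are complements.** If all predictions are known and deterministic, we have the optimal decision tree problem, for which logarithmic approximations are known (Gupta, Nagarajan, and Ravi (2017); see Szyfelbein (2026) for a recent treatment). In our problem a prediction and an experiment can each be worthless alone and decisive together. One could treat each possible table of predictions as a hypothesis and apply the equivalence class method of Golovin, Krause, and Ray (2010). But there are exponentially many tables, so that reduction is neither efficient nor logarithmic.

**(2) Evidence is inconclusive.** A theory whose prediction has not been computed is made more or less likely by a result without being refuted. The published guarantees we know for noisy tests depend on the noise. The factor of Chen, Hassani, and Krause (2017) depends on the noise rates. That of Gan, Jia, and Li (2021), for repeatable tests and error $\delta$, is $O(s^{-1}\log(n/\delta)\log n)$, where $s$ is a separation parameter. Jia, Navidi, Nagarajan, and Ravi (2024) require certainty, and their bounds depend on the numbers of noisy entries. None of these works charges for predictions. Our bound has no noise parameter.

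**(3) Deciding what to think about is itself a sequential problem.** The best use of an expensive experiment may be to compute a long adaptive sequence of predictions and to run it only if several are surprising. General metareasoning problems are hard (Conitzer and Sandholm (2003)), and practical methods restrict the lookahead (Russell and Wefald (1991); Hay et al. (2012)). Index methods (Weitzman (1979); Chawla et al. (2024)) concern independent alternatives, whereas all our experiments bear on the same unknown.

Our main step is to show that one of three simple kinds of option, each involving at most one experiment, gathers information at a rate competitive with any plan that makes substantial progress (Theorem 2). This rests on a fact about thinking: up to a constant factor, the predictions for an experiment can be considered in one fixed order (Lemma 2).

Several tools are borrowed. Comparison with a reference model in Hellinger distance follows Foster, Kakade, Qian, and Rakhlin (2021). Separating exploration from testing the leading theory goes back to Chernoff (1959) and Naghshvar and Javidi (2013). Our capped weights are adapted from smooth boosting (Servedio (2003)). Our comparison with quantiles of the optimal cost is adapted from minimum-latency analyses (Im, Nagarajan, and van der Zwaan (2016)).

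## 2 The Model

As Rivest and Sloan do, we call the scientist Alice.

### 2.1 Experiments and Theories

There are $N$ theories and finitely many experiments. Experiment $j$ has a result $\chi_j$ in a finite set, and repeating it gives nothing new. The *prediction* $\varphi_{ij}$ of theory $i$ for experiment $j$ is a probability distribution on the possible results. A deterministic prediction is a point mass.

### 2.2 Subjective Probabilities

Alice entertains $n$ *scenarios* $\omega$, with prior probabilities $p_\omega$. A scenario specifies a true theory $r(\omega)$ and a finitely supported law $A^\omega_{ij}$ for each prediction. Given $\omega$, the predictions are independent, with these laws. Given $\omega$ and the predictions, the results are independent, and $\chi_j$ is drawn from $\varphi_{r(\omega)j}$. To avoid trivialities, we assume that at least two theories have positive probability.

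### 2.3 Costs of thinking and experimentation

Computing $\varphi_{ij}$ costs $c_{ij}>0$, and running experiment $j$ costs $d_j>0$. Any of these actions may be declared unavailable. Let $c_{\min}$ be the least cost of an available action.

Alice acts adaptively and finally announces a theory. Her *loss* is her total cost, plus a penalty $L>0$ if she is wrong. We write OPT for the least expected loss. It is attained by a deterministic strategy, and $0<\mathrm{OPT}\le L$.

All the data are listed explicitly as rational numbers. Planning is not charged to the loss, but we require it to be *efficient*. This means that it uses a number of real arithmetic operations (including square roots and tosses of biased coins) polynomial in the length of the input.

### 2.4 Alice's State of Knowledge

Let $\pi$ denote Alice's current posterior on scenarios. For any distribution $\gamma$ on scenarios, let $\gamma[i]$ be the total weight of those with $r(\omega)=i$.

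Given her observations and a scenario that is still possible, the predictions remain independent. A computed prediction now has a point mass as its law. If she has seen $\chi_j=y$, the law of $\varphi_{r(\omega)j}$ is reweighted in proportion to $\varphi_{r(\omega)j}(y)$. We write $A|y$ for a law $A$ reweighted in this way, and put $A|y=A$ if $y$ is impossible under $A$.

Every state of knowledge is therefore again an instance of the model, in which the actions already taken are unavailable. From now on $A^\omega_{ij}$ denotes the current law.

### 2.5 Examples

- With one scenario per theory and every prediction a fair bit, we have a finite version of the Rivest–Sloan model. Initially, no single action changes the posterior.
- With every $A^\omega_{ij}$ a point mass, Alice has an arbitrary list of candidate tables. One computation may then reveal a pattern in all the others.
- With every computation unavailable, we have the problem of choosing among noisy tests.

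### 2.6 The Main Result

**Theorem 1** *For every $G\ge1$ there is an efficient randomized strategy which, on every instance of the model, satisfies*

$$\mathrm E[\text{cost}]=O\!\left(\ln n+\Big(1+\frac{\ln n}{G}\Big)\ln\frac{eL}{\mathrm{OPT}}\right)\mathrm{OPT},\qquad L\Pr\{\text{wrong}\}=O(G)\,\mathrm{OPT}.$$

*The implied constants are absolute. In particular, with $G=\lceil\lg n\rceil$ the expected loss is $O(\log(nL/\mathrm{OPT}))\,\mathrm{OPT}$.*

**Corollary 1** *Suppose we are given $T>0$ and $0<\delta\le1/2$ such that some strategy has expected cost at most $T$ and error probability at most $\delta$. Then an efficient strategy has expected cost $O(T\log(n/\delta))$ and error probability $O(\delta\log n)$. Another has expected cost $O(T\log n\log(1/\delta))$ and error probability $O(\delta)$.*

**Proof:** Put $L=T/\delta$, so that $\mathrm{OPT}\le2T\le L$. The function $x\ln(eL/x)$ is increasing on $(0,L]$. Apply Theorem 1 with $G=\lceil\lg n\rceil$ and with $G=1$. ∎

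Sections 3–7 prove Theorem 1. We make no attempt to optimize constants.

## 3 How Alice Measures Progress

For finite distributions, let

$$D(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le2 .$$

We use the standard facts that $D$ is jointly convex, does not increase when information is discarded, and is at most the relative entropy in nats. Also $D(P,P')\le2D(P,Q)+2D(Q,P')$. Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, every $f\ge0$ satisfies

$$\mathrm E_Pf\le2\,\mathrm E_Qf+2(\max f)\,D(P,Q).\tag{1}$$

A *plan* $\sigma$ is a deterministic adaptive rule for taking some available actions and then stopping. It stops on any history for which it is otherwise undefined. Let $P_\omega$ be the law of its transcript in scenario $\omega$, and let $P_\gamma=\sum_\omega\gamma_\omega P_\omega$. Let $\mathrm{cost}_\gamma(\sigma)$ be its expected cost under $P_\gamma$. Its *spread* is

$$S_\gamma(\sigma)=\sum_{\omega,\omega'}\gamma_\omega\gamma_{\omega'}D(P_\omega,P_{\omega'}).$$

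For every distribution $Q$ on transcripts,

$$\sum_\omega\gamma_\omega D(P_\omega,P_\gamma)\;\le\;S_\gamma(\sigma)\;\le\;2\sum_\omega\gamma_\omega D(P_\omega,Q).\tag{2}$$

The first inequality is convexity. The second holds because $S_\gamma$ is twice the variance of the random vector $\sqrt{P_\omega}$. Taking $\gamma=\pi$ and $Q=P_\pi$ shows that executing $\sigma$ lowers the expected entropy of Alice's posterior by at least $S_\pi(\sigma)/2$.

We next relate whole transcripts to single steps. Inequalities of type (a) below are known (Jayram (2009); Foster, Han, Qian, and Rakhlin (2024)); we include a short proof.

**Lemma 1** *Let $P$ and $Q$ be laws of a sequence of bounded length, specified by transition probabilities. Let $D_t$ be the value of $D$ between their transition laws at step $t$, a function of the past.*

*(a) $D(P,Q)\le9\,\mathrm E_Q\sum_tD_t$.*

*(b) Suppose at most one step $\tau$ is selected, using only the history before it, and put $D_\tau=0$ if none is. Then $\mathrm E_QD_\tau\le4D(P,Q)$.*

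**Proof:** (a) Work under $Q$. Let $\xi_t$ be the square root of the likelihood ratio of $P$ to $Q$ at step $t$, and let $Z_t=\xi_1\cdots\xi_t$. Given the past, $\mathrm E(1-\xi_t)=D_t/2$ and $\mathrm E(1-\xi_t)^2\le D_t$. The identity

$$\frac1{1+z\xi}-\frac1{1+z}=\frac{z(1-\xi)}{(1+z)^2}+\frac{z^2(1-\xi)^2}{(1+z)^2(1+z\xi)}$$

shows that the expected increase of $1/(1+Z_t)$ at step $t$ is at most $9D_t/8$. For the final value $Z$, convexity gives

$$\mathrm E\frac1{1+Z}-\frac12\ge\frac{\mathrm E(1-Z)}4=\frac{D(P,Q)}8 .$$

(b) Cut the sequence after step $\tau$, obtaining laws $P'$ and $Q'$. Let $Q''$ be like $Q'$, except that it follows $P$ at step $\tau$. Then

$$\mathrm E_QD_\tau=D(Q'',Q')\le2D(Q'',P')+2D(P',Q').$$

Here $D(Q'',P')$ is the value of $D$ between the two laws of the history before $\tau$. Thus both $D(Q'',P')$ and $D(P',Q')$ are at most $D(P,Q)$. ∎

## 4 How Should Alice Think before an Experiment?

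We isolate the problem of deciding whether a single experiment is worth running.

There are at most $N$ *items*, with independent, finitely supported rewards $R_i\ge0$ and costs $c_i>0$. There is also a fee $d>0$. A *search* opens items adaptively, seeing their rewards, and ends by either *buying* or quitting. Rewards are collected only if it buys. Put

$$\mathrm{Rew}=\mathrm E\Big[\mathbf 1_{\text{buy}}\sum_{i\text{ opened}}R_i\Big],\qquad\mathrm{Cost}=\mathrm E\Big[\sum_{i\text{ opened}}c_i\Big]+d\Pr\{\text{buy}\}.$$

Klabjan, Olszewski, and Wolinsky (2014) solve special cases of a closely related problem exactly. We need an approximation for all cases.

Let $\theta_i=c_i/\mathrm ER_i$, and call item $i$ *useful* if $\theta_i\le1/4$. List the useful items by nondecreasing $\theta_i$. A search is *ordered* if it passes once through this list, opening or skipping each item, and opens nothing else.

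**Lemma 2** *If some search, possibly randomized, has $\mathrm{Rew}\ge36\,\mathrm{Cost}>0$, then we can efficiently find an ordered search with $\mathrm{Rew}\ge\mathrm{Cost}>0$. It is controlled by a deterministic acyclic automaton with $O(N^2)$ states.*

**Proof:** By averaging, we may take the given search $\sigma$ to be deterministic. Let $\kappa$ be its Cost and $q>0$ its probability of buying. We first construct a randomized ordered search with $\mathrm{Rew}\ge2\,\mathrm{Cost}>0$.

Let $\mu$ be the total expected reward of the useful items. If $\mu\ge4d$, it suffices to open them all and buy. So assume $\mu<4d$.

Let $Z$ be the conditional probability that $\sigma$ will buy, given its history. This is a martingale starting at $q$. Let $Z^*$ be its running maximum. We call the opening of a useful item $i$

- *cheap*, if $\theta_i\le3Z^*$ just before it;
- a *jump*, if $\theta_i>3Z^*$ just before it and $Z\ge\theta_i$ just after it.

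An opening's contribution to Rew is the expectation of $R_i$ times the value of $Z$ just after it. An item that is not useful therefore contributes at most $4c_i\Pr\{i\text{ opened}\}$. The openings of a useful item that are neither cheap nor jumps contribute at most

$$\theta_i\,\mathrm ER_i\Pr\{i\text{ opened}\}=c_i\Pr\{i\text{ opened}\}.$$

These contributions total at most $4\kappa$. Hence either the cheap openings contribute at least $26\kappa$, or the jumps contribute at least $6\kappa$.

*Case 1: the cheap openings.* Simulate $\sigma$. Before each of its steps, advance through the list, really opening every remaining item with $\theta_i\le3Z^*$. When $\sigma$ makes a cheap opening, give it the real reward. For any other opening, give it an independent sample. Buy if $\sigma$ buys.

Each answer given to $\sigma$ is independent of its earlier history, so the simulation has the correct law. All the cheap rewards are collected, and $\mathrm{Rew}\ge26\kappa$. By the maximal inequality, item $i$ is really opened with probability at most $3q/\theta_i$. Thus

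$$\mathrm{Cost}\le dq+3q\mu\le13dq\le13\kappa .$$

*Case 2: the jumps.* Call a history of $\sigma$ a *station* if it is empty or ends with a jump. Successive jumps have strictly increasing $\theta_i$, so they respect the list, although the openings between them need not. We reproduce the sequence of stations in a single pass. The correction of probabilities used for this resembles the online rounding of Alaei (2014).

Fix a station $h$. Let $J_i$ be the probability that the next jump of $\sigma$ is on item $i$, and let $J_{<i}$ be the sum of these probabilities over earlier items. Any further jump takes $Z$ above three times the value of $Z^*$ at $h$. The maximal inequality gives $\sum_iJ_i\le1/3$.

While at $h$, our search treats each successive item $i$ of the list by tossing a fair coin.

- On heads, it simulates $\sigma$ from $h$ with fresh samples until $\sigma$ jumps, ends, or asks for item $i$. In the last case it really opens $i$ and gives $\sigma$ the reward. If that opening is a jump, it moves to the resulting station.
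- On tails, it opens nothing. With probability $J_i\big(2/(1-J_{<i})-1\big)\le2/3$, it moves to a station drawn from the law of the next station, conditioned on the jump being on $i$.

In either case it proceeds to the next item, remaining at $h$ if it has not moved. When the list is exhausted, it buys with the probability that $\sigma$ buys, conditioned on the current station being its last.

Suppose $\sigma$ goes from $h$ to the next station $h'$, by a jump on $i$, with probability $a$. If our search is still at $h$ on reaching $i$, it moves to $h'$ with probability

$$\frac a2+\frac a2\Big(\frac2{1-J_{<i}}-1\Big)=\frac a{1-J_{<i}} .$$

By induction on $i$, it is still at $h$ on reaching $i$ with probability $1-J_{<i}$. So the stations and the final decision have the same joint law as under $\sigma$.

Given the stations and the decision, each move came from a real opening with probability $(1-J_{<i})/2\ge1/3$. Hence $\mathrm{Rew}\ge2\kappa$. While at $h$, we open item $i$ with probability at most that with which $\sigma$ opens it after $h$, up to and including its next jump. Summing over stations gives $\mathrm{Cost}\le\kappa$.

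*Finding the search.* Round each reward smaller than $d$ down to a multiple of $d/(2N)$. This lowers Rew by at most $\frac d2\Pr\{\text{buy}\}\le\mathrm{Cost}/2$. So some ordered search has $\mathrm{Rew}-\mathrm{Cost}>0$ for the rounded rewards.

We maximize this difference by backward induction on the position in the list and the rounded sum seen so far. Once the sum reaches $d$, buying at the end is optimal and the remaining decisions do not depend on the sum. Thus $O(N^2)$ states suffice. ∎

## 5 Alice's Options

Alice uses plans of three kinds, which we call *options*.

- *Single step:* compute one prediction or run one experiment.
- *Experiment first:* run an experiment, then compute a set of predictions for it that depends on the result.
- *Think first:* make an ordered search through the predictions for one experiment, then run it or abandon it.

**Theorem 2** *Let $b=10^{-8}$. Suppose that some action is available, and let $\gamma$ be a distribution on the scenarios still possible, with $\gamma[i]\le3/4$ for all $i$. We can efficiently find a nonempty option $o(\gamma)$ with the following property. If some plan $\sigma$ that never spends more than $v$ has $S_\gamma(\sigma)\ge1/5$, then*

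$$S_\gamma(o(\gamma))\ge\frac bv\,\mathrm{cost}_\gamma(o(\gamma)).$$

*The spread and expected cost of $o(\gamma)$ under any given weights can be computed efficiently.*

**Proof:** We may assume that $v$ lies between $c_{\min}$ and the total cost of all available actions. Let $\rho$ be the integer power of two with $\rho\le1/(15000v)<2\rho$. We construct an option whose ratio of spread to cost is at least $\rho/576\ge b/v$.

*A reference world.* Let $m_j^\omega$ be the mean of $A^\omega_{r(\omega)j}$, which is the law of $\chi_j$ in scenario $\omega$. In the reference world $Q$, all predictions and all results are mutually independent, with laws

$$\bar A_{ij}=\sum_\omega\gamma_\omega A^\omega_{ij},\qquad\bar m_j=\sum_\omega\gamma_\omega m_j^\omega .$$

Let $\rho_0$ be the largest, over available actions, of the ratios

$$\frac{\sum_\omega\gamma_\omega D(A^\omega_{ij},\bar A_{ij})}{c_{ij}},\qquad\frac{\sum_\omega\gamma_\omega D(m_j^\omega,\bar m_j)}{d_j}.$$

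By (2), some single step has ratio at least $\rho_0$. We may therefore assume $\rho_0\le\rho/576$.

If a plan both computes $\varphi_{ij}$ and runs experiment $j$, we say that the later of these steps *completes the pair* $(i,j)$. In scenario $\omega$, each step has transition law $A^\omega_{ij}$ or $m^\omega_j$, unless it completes a pair $(r(\omega),j)$. In that case its law is $\varphi_{r(\omega)j}$ if the prediction came first, and $A^\omega_{r(\omega)j}|y$ if the result $y$ came first. Accordingly, we give a completed pair $(i,j)$ the reward

$$R_{ij}=\gamma[i]\,D(\varphi_{ij},\bar m_j)\qquad\text{or}\qquad R'_{ij}(y)=\sum_{\omega:\,r(\omega)=i}\gamma_\omega D(A^\omega_{ij}|y,\bar A_{ij})$$

in the two cases. The rewards for any one experiment total at most 2.

Let $W$ be a plan's total reward, and let $D^\omega_t$ compare its step $t$ under $\omega$ and under $Q$. On every transcript,

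$$\sum_\omega\gamma_\omega\sum_tD_t^\omega\le\rho_0\cdot\text{cost}+W.\tag{3}$$

By (2), Lemma 1(a) and (3), the plan $\sigma$ has $\mathrm E_QW\ge1/90-\rho_0v\ge1/100$.

*Selecting one experiment.* Split the theories into two sets, each of $\gamma$-weight between $1/4$ and $3/4$. (Take one theory of weight at least $1/4$ if there is one. Otherwise add theories until their weight reaches $1/4$.)

Classify completed pairs by the set containing the theory and by which step came first. One of the four classes, with set $I$ say, has expected reward at least $1/400$ under $Q$. Let $\kappa_j$ be the expected amount that $\sigma$ spends under $Q$ on experiment $j$ and its predictions. Since $\sum_j\kappa_j\le v$, there is a $j$ for which the expected reward in this class is positive and at least

$$\kappa_j/(400v)\ge36\rho\kappa_j .$$

We claim that there is a nonempty option $o$ for experiment $j$, computing predictions only of theories in $I$, such that

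$$\mathrm E_QW\ge\rho\kappa\quad\text{and}\quad o\text{ never spends more than }4/\rho,\tag{4}$$

where $W$ is now the reward of $o$ and $\kappa$ is its expected cost under $Q$. In proving the claim, $i$ ranges over the members of $I$ for which $\varphi_{ij}$ is available.

Suppose the result comes first in our class. Under $Q$, let $x>0$ be the probability that $\sigma$ runs $j$. Let $x_{iy}\le x\bar m_j(y)$ be the probability that it runs $j$, sees $y$, and later computes $\varphi_{ij}$. Then $\sum_{i,y}x_{iy}(R'_{ij}(y)-\rho c_{ij})\ge\rho xd_j$, and so

$$\sum_y\bar m_j(y)\sum_i\big(R'_{ij}(y)-\rho c_{ij}\big)^+\ge\rho d_j .$$

Let $o$ run $j$ and, on seeing $y$, compute the predictions with $R'_{ij}(y)\ge\rho c_{ij}$. The first part of (4) follows. Since the rewards total at most 2, the experiment and the computations each cost at most $2/\rho$.

Suppose instead that the prediction comes first. Under $Q$, the plan $\sigma$ defines a randomized search with rewards $R_{ij}$, costs $\rho c_{ij}$ and fee $\rho d_j$. This search buys when $\sigma$ runs $j$, and uses its own coins to supply everything else that $\sigma$ sees. It has $\mathrm{Rew}\ge36\,\mathrm{Cost}>0$, so Lemma 2 gives an option satisfying the first part of (4). That option opens only useful items, so its computations cost at most $1/(2\rho)$. It buys with positive probability, and $\rho d_j\Pr\{\text{buy}\}\le\mathrm{Rew}\le2\Pr\{\text{buy}\}$. Thus $d_j\le2/\rho$, which proves the claim.

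*Returning to Alice's beliefs.* Now let $P_\omega$ and $Q$ denote transcript laws of $o$, and put

$$\Delta_{\rm in}=\sum_{r(\omega)\in I}\gamma_\omega D(P_\omega,Q),\qquad\Delta_{\rm out}=\sum_{r(\omega)\notin I}\gamma_\omega D(P_\omega,Q).$$

For each $\omega$, at most one step completes $(r(\omega),j)$. Lemma 1(b) and (4) give $\Delta_{\rm in}\ge\rho\kappa/4$. No pair with theory outside $I$ is completed, so Lemma 1(a) gives

$$\Delta_{\rm out}\le9\rho_0\kappa\le\Delta_{\rm in}/16 .$$

Apply $D(P_\omega,P_{\omega'})\ge\frac12D(P_\omega,Q)-D(P_{\omega'},Q)$ with $r(\omega)\in I$ and $r(\omega')\notin I$. Each such pair occurs twice in the spread, so

$$S_\gamma(o)\ge\tfrac14\Delta_{\rm in}-2\Delta_{\rm out}\ge\tfrac18\Delta_{\rm in}.$$

By (1) and (4),

$$\mathrm{cost}_\gamma(o)\le2\kappa+\frac8\rho(\Delta_{\rm in}+\Delta_{\rm out})\le\frac{17\Delta_{\rm in}}\rho .$$

The ratio of spread to cost is therefore at least $\rho/136$.

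*Efficiency.* The constructions depend only on $\rho$, $j$, $I$ and the kind of option. There are polynomially many choices. We try them all, along with all single steps, and return the nonempty option of best ratio.

To evaluate a candidate, note that $\sum_x\sqrt{P_\omega(x)P_{\omega'}(x)}$ is a sum, over paths through its automaton, of products of one-step terms. The transition laws depend on the past only through $\chi_j$, $\varphi_{r(\omega)j}$ and $\varphi_{r(\omega')j}$. After adding these to the state, we compute the sum by dynamic programming. Expected costs are computed in the same way. ∎

## 6 The "`Explore-and-challenge`" greedy strategy

Let $\ell$ denote a most probable theory, the *leader*, and let $\varepsilon=1-\pi[\ell]$. If initially $L\varepsilon\le c_{\min}$, Alice announces $\ell$, which is optimal. Otherwise $\mathrm{OPT}\ge c_{\min}$. She sets $s_{\max}=\lceil2\lg(nL/c_{\min})\rceil$ and proceeds in rounds.

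If $\varepsilon=0$ or no action remains, she announces $\ell$. Otherwise she draws up a menu.

If $\pi[\ell]\le1/2$, the menu consists of $o(\pi)$ alone.

If $\pi[\ell]>1/2$, then for each integer $s$ from $0$ to $s_{\max}$ she gives the scenarios with $r(\omega)\ne\ell$ the weights

$$u^s_\omega=\min\Big\{\pi_\omega,\sqrt{2^{-s}\pi[\ell]\,\pi_\omega}\Big\},$$

and gives the other scenarios weight zero. She sets

$$U_s=\sum_\omega u_\omega^s,\qquad\gamma^s=\tfrac12\big(\pi+u^s/U_s\big),\qquad o_s=o(\gamma^s).$$

No theory has $\gamma^s$-weight above $3/4$, so Theorem 2 applies. The menu consists of the options $o_s$. Larger values of $s$ give relatively more attention to improbable rivals. We call $s$ *admissible* if

$$L\,U_s\big(S_{\gamma^s}(o_s)-2S_\pi(o_s)\big)\ge\mathrm{cost}_\pi(o_s).\tag{5}$$

When $\pi[\ell]\le1/2$, no $s$ is admissible.

The *exploration* is the menu option maximizing $S_\pi(o)/\mathrm{cost}_\pi(o)$. Let $\eta$ be this maximum. The *challenge*, if there is one, is $o_s$ for the largest admissible $s$. Alice applies the first of these rules that fits.

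1. If there is a challenge, execute either it or the exploration, with probabilities inversely proportional to their values of $\mathrm{cost}_\pi$.
2. If $\eta L\varepsilon\ge G$, execute the exploration.
3. Announce $\ell$.

In rule 1, each of the two options accounts for half the expected cost. It will therefore be enough that one of them is worth its price, even though Alice cannot tell which. Every round but the last uses up an action, so the strategy is efficient.

### 6.1 Analysis of a challenge

Define

$$g(z)=\begin{cases}z(2-\ln z)&0\le z\le1,\\2\sqrt z&z\ge1,\end{cases}\qquad w(z)=\min\{z,\sqrt z\}.$$

On $(0,\infty)$ the function $g$ is concave and continuously differentiable, and

$$0\le g(z)\le2\sqrt z,\qquad g(z)-zg'(z)=w(z),\qquad zg'(z)\ge w(z).$$

For a theory $i$ and $\lambda>0$, put

$$F_i(\lambda)=\sum_{r(\omega)\ne i}\lambda\pi[i]\;g\Big(\frac{\pi_\omega}{\lambda\pi[i]}\Big),$$

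with $F_i(\lambda)=0$ if $\pi[i]=0$. Let $P_{[i]}$ be the law of a plan's transcript given that theory $i$ is true.

**Lemma 3**

*(a) $\sum_iF_i(\lambda)\le2n\sqrt\lambda$.*

*(b) If $\pi[\ell]>1/2$ and $s\ge1$, then $U_s/2\le F_\ell(2^{1-s})-F_\ell(2^{-s})\le U_s$.*

*(c) If $\pi[i]>0$, executing any plan lowers the expectation of $F_i(\lambda)$ by at least*

$$\tfrac14\sum_{r(\omega)\ne i}\min\big\{\pi_\omega,\sqrt{\lambda\pi[i]\pi_\omega}\big\}\,D(P_{[i]},P_\omega).$$

*(d) If $s$ is admissible and $s'\le s$, executing $o_s$ lowers the expectation of $LF_\ell(2^{-s'})$ by at least $\mathrm{cost}_\pi(o_s)/4$.*

**Proof:** (a) Each term of $F_i$ is at most $2\sqrt{\lambda\pi[i]\pi_\omega}$. Both $\sum_i\sqrt{\pi[i]}$ and $\sum_\omega\sqrt{\pi_\omega}$ are at most $\sqrt n$.

(b) The derivative of $F_\ell$ with respect to $\ln\lambda$ is $\sum_{r(\omega)\ne\ell}\min\{\pi_\omega,\sqrt{\lambda\pi[\ell]\pi_\omega}\}$. For $2^{-s}\le\lambda\le2^{1-s}$ it lies between $U_s$ and $\sqrt2\,U_s$. Now use $1/2\le\ln2$ and $\sqrt2\ln2\le1$.

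(c) We first show that for $z>0$ and $X\ge0$,

$$g(zX)\le g(z)+zg'(z)(X-1)-\tfrac14w(z)(\sqrt X-1)^2.\tag{6}$$

For $y\ne1$ we have $-g''(y)\ge w(y)/(2y^2)$. If $y\ge z$, this is at least $\frac12w(z)z^{-1/2}y^{-3/2}$. Integrating twice shows that for $X\ge1$, the value $g(zX)$ lies at least $w(z)(\sqrt X-1)^2$ below the tangent at $z$. If $y\le z$, then $-g''(y)\ge w(z)/(2z^2)$. So for $X\le1$ the gap is at least $\frac14w(z)(1-X)^2\ge\frac14w(z)(1-\sqrt X)^2$. This proves (6).

Fix $\omega$, and put $z=\pi_\omega/(\lambda\pi[i])$ and $X=P_\omega/P_{[i]}$. By Bayes' Rule, the expected new value of the term for $\omega$ is $\lambda\pi[i]\,\mathrm E\,g(zX)$, where this last expectation is under $P_{[i]}$. Under the same law, $\mathrm EX\le1$ and

$$D(P_{[i]},P_\omega)=\mathrm E(\sqrt X-1)^2+(1-\mathrm EX).$$

By (6) and $zg'(z)\ge w(z)$, the term falls in expectation by at least $\frac14\lambda\pi[i]\,w(z)\,D(P_{[i]},P_\omega)$. This is the stated amount.

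(d) Apply (2) with $Q=P_{[\ell]}$:

$$S_{\gamma^s}(o_s)\le\sum_\omega\pi_\omega D(P_\omega,P_{[\ell]})+\frac1{U_s}\sum_\omega u^s_\omega D(P_\omega,P_{[\ell]}).$$

By convexity and $\pi[\ell]>1/2$, the first sum is at most $2S_\pi(o_s)$. So (5) implies

$$L\sum_\omega u_\omega^sD(P_\omega,P_{[\ell]})\ge\mathrm{cost}_\pi(o_s).$$

Since $u^{s'}_\omega\ge u^s_\omega$, the claim follows from (c). ∎

## 7 How the greedy strategy compares to the optimal strategy

Imagine an optimal deterministic strategy run on the same scenario, predictions and results as Alice. Let $K$ be its realized loss, so that $\mathrm EK=\mathrm{OPT}$. At the start of each round, condition on Alice's history and define:

- $V$, the conditional expectation of $K$;
- $V_i$, the conditional expectation of $K\cdot\mathbf 1\{i\text{ is true, or the optimal strategy announces }i\}$;
- $v$, the least number such that $K>v$ has conditional probability at most $1/20$.

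Both $V$ and $V_i$ are martingales. Also $V_i\le V$, $\sum_iV_i\le2V$, and $v\le20V$.

Let $B=160/b$, and define the potential

$$\Phi=\sum_i\;\min_{0\le s\le s_{\max}}\big\{LF_i(2^{-s})+BsV_i\big\}.$$

Holding each minimizing $s$ fixed for one round, Lemma 3(c) shows that no option increases $\Phi$ in expectation. Taking $s=\lceil2\lg(nL/\mathrm{OPT})\rceil$ and using Lemma 3(a), we see that its initial value satisfies

$$\Phi_0=O\big(\log(nL/\mathrm{OPT})\big)\,\mathrm{OPT}.\tag{7}$$

Let $s^*$ denote a minimizer in the leader's term of $\Phi$.

**Lemma 4** *Whenever Alice draws up a menu, at least one of the following holds.*

*(i) $\eta v\ge b/8$.*

*(ii) Some $s\ge s^*$ is admissible.*

*(iii) No $s$ is admissible, and $L\varepsilon\le3BV$.*

**Proof:** The *replay with budget $x$* is the following plan. It follows the optimal strategy from its beginning, answering from memory where possible. It stops before that strategy's own spending would exceed $x$. If $K\le x<L$, the replay reaches a correct announcement.

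*Suppose $\pi[\ell]\le1/2$.* If $v\ge L$, then $L\varepsilon\le20V$ and (iii) holds. Otherwise let $\sigma$ be the replay with budget $v$. Under the joint law of scenario and transcript, it fails to reach the announcement $r(\omega)$ with probability at most $1/20$. If the scenario were independent of the transcript, this probability would be at least $1/2$. The left side of (2) is the value of $D$ between these two laws, so

$$S_\pi(\sigma)\ge\big(\sqrt{1/2}-\sqrt{1/20}\big)^2>1/5 .$$

Theorem 2 gives (i).

*Suppose $\pi[\ell]>1/2$ and $s^*=0$.* If some $s$ is admissible, (ii) holds. Otherwise compare $s=0$ with $s=1$ in the leader's term. Lemma 3(b) gives $LU_1/2\le BV_\ell$. Since $u^1_\omega\ge\pi_\omega/\sqrt2$ for every rival scenario, $U_1\ge\varepsilon/\sqrt2$, and (iii) follows.

*Suppose $\pi[\ell]>1/2$ and $s^*\ge1$.* Write $u,U,\gamma,o$ for the objects with index $s^*$. Comparing $s^*$ with $s^*-1$, Lemma 3(b) gives

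$$LU\ge BV_\ell.\tag{8}$$

Put $x=\min\{v,40V_\ell\}$, which is less than $L$ by (8). By the definition of $v$ or by Markov's inequality, the probability that $\ell$ is true and $K>x$ is at most $1/20$.

Let $\sigma$ be the replay with budget $x$, and let $\mathcal E$ be the event that it reaches the announcement $\ell$. Then $P_{[\ell]}(\mathcal E)\ge9/10$. A false announcement of $\ell$ incurs the penalty $L$, so

$$\sum_\omega u_\omega P_\omega(\mathcal E)\le\sum_{r(\omega)\ne\ell}\pi_\omega P_\omega(\mathcal E)\le\frac{V_\ell}L\le\frac U{10}.$$

Hence $D(P_{[\ell]},P_{u/U})\ge2(\sqrt{0.9}-\sqrt{0.1})^2=4/5$. By joint convexity,

$$S_\gamma(\sigma)\ge2\cdot\frac{\pi[\ell]}2\cdot\frac12\cdot D(P_{[\ell]},P_{u/U})\ge\frac15 .$$

In particular $x>0$. Theorem 2 and $\gamma\ge\pi/2$ give $S_\gamma(o)\ge\frac b{2x}\mathrm{cost}_\pi(o)$.

If $S_\pi(o)\ge\frac b{8x}\mathrm{cost}_\pi(o)$, then (i) holds. Otherwise

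$$S_\gamma(o)-2S_\pi(o)\ge\frac b{4x}\,\mathrm{cost}_\pi(o).$$

By (8), $LU\ge Bx/40=4x/b$. So $s^*$ is admissible, and (ii) holds. ∎

**Proof of Theorem 1:** We bound the penalty and then the cost.

*The penalty.* We claim that $L\varepsilon\le3BGV$ when Alice stops. This is clear if $\varepsilon=0$. If no action remains, her history determines the optimal strategy's announcement, so $V\ge L\varepsilon$. If she stops by rule 3, then (i) or (iii) of Lemma 4 holds. Case (iii) is immediate, and in case (i)

$$L\varepsilon<G/\eta\le8Gv/b\le BGV .$$

The number of rounds is bounded, so optional stopping gives $L\Pr\{\text{wrong}\}\le3BG\cdot\mathrm{OPT}$.

*The cost of a round.* Consider a round in which Alice acts. Given her history, let $C$ be its expected cost. Let $\Delta H\ge0$ and $\Delta\Phi\ge0$ be the expected decreases in the entropy of $\pi$ and in $\Phi$.

The exploration accounts for at least half of $C$. The remark after (2) therefore gives $C\le4\Delta H/\eta$ whenever $\eta>0$. We consider the cases of Lemma 4 in turn.

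- In case (i), $C\le(32/b)\,v\,\Delta H$.
- In case (ii), the challenge has index at least $s^*$ and accounts for half of $C$. Lemma 3(d) gives $C\le8\Delta\Phi$.
- In case (iii), Alice uses rule 2, so $1/\eta\le L\varepsilon/G\le3B\min\{L,V\}/G$.

In every case,

$$C\le8\,\Delta\Phi+12B\,Y\Delta H,\qquad\text{where }Y=v+\frac{\min\{L,V\}}G.\tag{9}$$

*The total cost.* Index the rounds by $t$. Since $\Phi\ge0$, we have $\mathrm E\sum_t\Delta\Phi_t\le\Phi_0$. From the first round with $Y_t>y$ onward, the expected total decrease in entropy is at most $\ln n$. Integrating over $y$ gives

$$\mathrm E\sum_tY_t\Delta H_t=\int_0^\infty\mathrm E\sum_t\mathbf 1\{Y_t>y\}\,\Delta H_t\;dy\le\ln n\cdot\mathrm E\max_tY_t.\tag{10}$$

If $v_t>y$, the conditional probability of $K>y$ at round $t$ exceeds $1/20$. That conditional probability is a martingale, so the maximal inequality gives

$$\Pr\{\max_tv_t>y\}\le20\Pr\{K>y\}.$$

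Thus $\mathrm E\max_tv_t\le20\,\mathrm{OPT}$. The maximal inequality for $V$ gives

$$\mathrm E\max_t\min\{L,V_t\}\le\int_0^L\min\{1,\mathrm{OPT}/y\}\,dy=\mathrm{OPT}\,\ln\frac{eL}{\mathrm{OPT}} .$$

Summing (9) and using (7) and (10) proves the theorem. ∎

## 8 Can a Polynomial-Time Strategy Do Better?

A logarithmic factor is unavoidable. This follows from the familiar reduction from set cover (compare Conitzer and Sandholm (2003) and Chakaravarthy et al. (2011)), which we adapt to our loss function.

**Theorem 3** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no strategy running in randomized polynomial time has expected loss $o(\log n)\cdot\mathrm{OPT}$ on all instances with $L/\mathrm{OPT}\le2n^2$.*

**Proof:** Take a set cover instance with $m\ge2$ elements and optimum $k$. Add all singletons, which does not change $k$.

There are theories $0,\dots,m$, with one scenario each and with predictions known in advance. Each set is an experiment of cost 1. Theory $i\ge1$ predicts 1 exactly on the sets containing $i$, and theory 0 always predicts 0. Put $p_i=1/m^2$ for $i\ge1$, and put $L=m^2$.

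Running an optimal cover, followed by the singletons if any result is 1, shows that $\mathrm{OPT}\le k+1$.

Conversely, fix the coins of any strategy and answer 0 to all its experiments. Suppose it runs $a$ sets and leaves $a'$ elements uncovered. If it announces 0, its expected loss is at least $a/2+a'$. Otherwise its expected loss is at least $(a+L)/2$. In either case, adding singletons gives a cover whose size $a+a'$ is at most twice that loss. In particular $\mathrm{OPT}\ge1/2$, so $L/\mathrm{OPT}\le2n^2$.

A strategy with factor $o(\log n)$ would thus produce covers of expected size $o(\log m)\,k$. But approximating set cover within a small constant times $\ln m$ is NP-hard (Dinur and Steurer (2014)). ∎

## 9 Conclusions

For finite problems, with conditionally independent results and beliefs given as an explicit mixture of $n$ scenarios, we have shown that

- an efficient greedy strategy comes within a factor $O(\log(nL/\mathrm{OPT}))$ of the best way to interleave thinking and experimenting,
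- its options involve only one experiment at a time, and any thinking that precedes the experiment follows a fixed order, and
- the order of this factor cannot be improved in polynomial time when $L/\mathrm{OPT}$ is polynomial in $n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We do not know whether the dependence on $L/\mathrm{OPT}$ is necessary, and our theorem does not cover the demand for complete certainty. It would also be useful to treat computations that can be suspended and resumed, which would bring partial theories into the model.
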